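# A Necessary and Sufficient Splitting Criterion for Extreme Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which classification problems with $k$ labels can be solved by computing only polylogarithmically many inner products with the input. Existing boosting guarantees for multiclass trees give sufficient conditions. We show that the answer is determined by the relaxed splitting objective of Choromanska, Agarwal and Langford, normalized by the mean absolute deviation of the regressor. If $\rho$ is the optimum of this objective on the worst distribution, then the number of inner products needed lies between $1/\rho$ and $1/\rho^2$, up to logarithmic factors and a slight thickening of the classes. Both exponents are attained. The upper bound is a boosting theorem for trees of linear splits, and it applies even when the usual weak hypothesis assumption fails. The lower bound covers arbitrary adaptive predictors built from stored linear functions. As a consequence, we determine the norms for which large margin one-against-all classifiers can be replaced by trees of polylogarithmic depth.

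## 1 Introduction

A linear one-against-all classifier computes $k$ inner products for each prediction. Extreme classification aims to bring this number close to $\log k$. The subject of this paper is the exact condition under which that can be done.

Choromanska et al. (2013) proposed an objective $\Omega$ that rewards pure and balanced splits. Extending Kearns and Mansour (1996), they proved that a top-down tree succeeds if a split with large $\Omega$ is always available. Choromanska and Langford (2015), Choromanska et al. (2016), Jernite et al. (2017) and Daumé III et al. (2017) obtained further sufficient conditions of this kind. The algorithm of Choromanska et al. (2013), however, works with a relaxation of $\Omega$ that compares the mean scores of the classes, and their boosting theorem does not cover the relaxation. On the negative side, Daniely et al. (2012) showed that trees with randomly assigned labels can have large error. This leaves open what learned splits can do.

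Related characterizations are known for other resources. Mukherjee and Schapire (2013) identified the minimal weak learning condition for multiclass voting, without restricting prediction time. Andoni et al. (2015) showed that short sketches for distances in a norm imply a good embedding into $L_1$. Their sketches are fixed before the data are seen, whereas our predictors may be tailored to the classes and the distribution.

We prove that the relaxed objective is the minimal condition for fast prediction. For a problem $\mathcal X$ in $\mathbb R^d$ with convex classes, let $T(\mathcal X)$ be the tree depth needed on the worst distribution. Let $\rho(\mathcal X)$ be the best relaxed objective on the worst distribution, and let $\mathcal X^\theta$ be the problem with its classes thickened by a relative amount $\theta$. Theorems 1 and 2 give

$$T(\mathcal X^\theta)\ \ge\ \frac{c\,\theta}{\rho(\mathcal X)\,\Lambda},\qquad\qquad T(\mathcal X)\ \le\ \frac{C\,\Lambda^3\ln k}{\rho(\mathcal X^\theta)^2}.\tag{1}$$

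Here $\Lambda=\ln(2kd/(\theta\rho))$, with the $\rho$ of the respective inequality. Throughout, $c$ and $C$ denote positive absolute constants.

For a one-against-all classifier with normalized margin $\gamma$, thickening by $\theta=\gamma/8$ at most halves the margin. Thus (1) applies to each individual large margin classifier. It concerns prediction time at the population level. We do not bound sample size or the cost of maximizing the objective, and our trees can have superpolynomially many nodes.

## 2 Splitting criterion

### 2.1 The relaxed objective

A *problem* $\mathcal X$ consists of nonempty compact convex classes $\mathcal X_1,\dots,\mathcal X_k\subset\mathbb R^d$, where $k\ge2$. A distribution on $\mathcal X$ is a distribution of pairs $(x,y)$ with $x\in\mathcal X_y$. Write $\pi_i=P(y=i)$, $\pi_{\max}=\max_i\pi_i$, $\mu_i=\mathbb E[x\mid y=i]$ and $\mu=\mathbb Ex$.

A *linear split* is the sign of an affine function. The objective of Choromanska et al. (2013) is

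$$\Omega(h)=2\sum_i\pi_i\,\big|P(h>0\mid i)-P(h>0)\big|.$$

Their relaxation replaces the probabilities by mean scores. We normalize it so that it does not depend on scale. For an affine function $g$, let

$$\tilde\Omega(g)=\frac{\sum_i\pi_i\,|\mathbb E[g\mid i]-\mathbb Eg|}{\mathbb E|g-\mathbb Eg|}\in[0,1],$$

where $0/0=0$.

**Definition 1** (Relaxed Weak Hypothesis Assumption). *The problem $\mathcal X$ has edge $\rho$ if $\sup_g\tilde\Omega(g)\ge\rho$ for every distribution on $\mathcal X$ with $\pi_{\max}\le\frac12$. The largest such $\rho$ is $\rho(\mathcal X)$.*

**Definition 2.** *$T(\mathcal X)$ is the least $T$ such that every distribution on $\mathcal X$ admits a tree of linear splits with depth at most $T$ and error at most $\frac13$.*

The two objectives are related by a reweighting.

**Lemma 1.** *Suppose $\mathbb Eg=0$ and $\mathbb E|g|>0$. Let $Q$ have density $|g|/\mathbb E|g|$ with respect to $P$. Under $Q$, the split $h=\operatorname{sign}g$ is exactly balanced, and $\Omega_Q(h)=\tilde\Omega_P(g)$. The mutual information of $h$ and $y$ under $Q$ is at least $\tilde\Omega_P(g)^2/2$.*

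*Proof.* We have $\mathbb E_Qh=\mathbb Eg/\mathbb E|g|=0$. Therefore

$$\Omega_Q(h)=\sum_i\big|\mathbb E_Q[h\mathbf 1_{y=i}]\big|=\frac{\sum_i|\mathbb E[g\mathbf 1_{y=i}]|}{\mathbb E|g|}=\tilde\Omega_P(g).$$

By the inequalities of Pinsker and Jensen, the information is at least $2\sum_iQ(i)\,(Q(h>0\mid i)-\frac12)^2\ge\Omega_Q(h)^2/2$. $\square$

### 2.2 Thickening

Let $K$ be the convex hull of all classes and let $B=K-K$. By restricting to the affine hull of $K$, we may assume that $B$ is the unit ball of a norm $\|\cdot\|_B$. For $0<\theta\le1$, the problem $\mathcal X^\theta$ has classes $\mathcal X_i+\theta B$.

Some thickening is needed for a lower bound. Three disjoint segments in $\mathbb R^3$, with orthogonal directions and almost equal midpoints, have edge close to zero. Yet two splits classify them.

Choose $f_1,\dots,f_d\in B$ with maximal absolute determinant. By Cramer's rule, every point of $B$ has coordinates in $[-1,1]$ in this basis. Hence

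$$\max_{v\in B}|\langle a,v\rangle|\le\sum_{j=1}^d|\langle a,f_j\rangle|\qquad\text{for all }a.\tag{2}$$

**Lemma 2.** *Suppose $\mathcal X^\theta$ has edge $\rho>0$. For every distribution on $\mathcal X$ with $\pi_{\max}\le\frac12$, there is an affine $g$ such that*

$$\mathbb Eg=0,\qquad \max_K|g|\le1,\qquad\tilde\Omega(g)\ge\rho,\qquad\mathbb E|g|\ge\rho\theta/d.$$

*Proof.* Let $x'=x+\theta f$, where $f$ is independent and uniform on $\{\pm f_j\}$. This gives a distribution on $\mathcal X^\theta$ with the same class means. Let $g=\langle a,\cdot-\mu\rangle$ maximize its relaxed objective, scaled so that $\max_B|\langle a,\cdot\rangle|=1$. Then $|g|\le1$ on $K$.

The symmetry of $f$ and (2) give $\mathbb E|g(x')|\ge\max\{\mathbb E|g(x)|,\theta/d\}$. Consequently

$$\mathbb E|g(x)|\ge\sum_i\pi_i|g(\mu_i)|\ge\rho\max\{\mathbb E|g(x)|,\theta/d\}.\qquad\square$$

## 3 Signal and noise

In this section we show that a small relaxed objective rules out fast prediction.

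**Definition 3.** *A predictor has cost $n$ if it adaptively chooses at most $n$ vectors, receives their exact inner products with $x$, and outputs a label. At most $2^n$ different sequences of vectors may occur over all inputs. Its computations are arbitrary measurable functions of the answers.*

A tree of depth $n$ has cost $n$. A model that stores $S\ge2$ weight vectors and evaluates $t$ of them has cost $t\lceil\log_2S\rceil$. This covers forests, decision graphs, beam search and output codes.

We will add to the class means a small noise that hides them from all predictors of cost $n$.

### 3.1 Hiding the signal

For a covariance matrix $\Gamma$ that is positive definite on a subspace $F$, define

$$\lambda_F(u)=\max\{\langle a,u\rangle:\ a\in F,\ a^\top\Gamma a\le1\}.$$

This is a Euclidean seminorm in $u$. The next lemma is a stopped version of the usual argument for adaptive Gaussian measurements; see Arias-Castro et al. (2013).

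**Lemma 3.** *Let $Z\sim N(0,\Gamma)$, and let $F(Z)$ be the span of the vectors that a predictor uses on input $Z$. Assume $\Gamma$ is positive definite on every span that the predictor can use. For all $u$ and $\tau>0$, its outputs on $Z$ and $Z+u$ have total variation distance at most*

$$\tau/2+P\big(\lambda_{F(Z)}(u)>\tau\big).$$

*Proof.* Discard each query that lies in the span of the earlier ones. Orthonormalize the others with respect to $\Gamma$ as they arrive, obtaining $a_1,a_2,\dots$. On input $Z$ the answers are independent standard normals. On input $Z+u$, answer $t$ has conditional law $N(\langle a_t,u\rangle,1)$ given the past. Also $\sum_t\langle a_t,u\rangle^2=\lambda_F(u)^2$, where $F$ is the span of the queries.

Call these two laws of the answers $P_0$ and $P_u$. Let $Q$ follow $P_u$, but use mean zero from the first step at which the sum of squared means would exceed $\tau^2$. The chain rule gives $\mathrm{KL}(P_0\|Q)\le\tau^2/2$, so $P_0$ and $Q$ are within $\tau/2$ in total variation.

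The measures $Q$ and $P_u$ coincide on $\{\lambda_F(u)\le\tau\}$. Thus every event $A$ satisfies $P_0(A)\le P_u(A)+\tau/2+P_0(\lambda_F(u)>\tau)$. $\square$

### 3.2 Constructing the noise

We use the following sparsification theorem (Talagrand, 1990; Cohen and Peng, 2015, Theorem 1.1). For finitely many $z_l\in\mathbb R^d$ there are weights $s_l\ge0$, at most $Cd\ln(2d)$ of them nonzero, such that

$$\sum_l|\langle a,z_l\rangle|\le\sum_ls_l|\langle a,z_l\rangle|\le2\sum_l|\langle a,z_l\rangle|\qquad\text{for all }a.\tag{3}$$

Given any norm, we can append $\|z_l\|$ as an extra coordinate. Then $\sum_l\|z_l\|$ is preserved within the same factors.

**Lemma 4.** *For every random vector $V\in B$ there are $N\le Cd\ln(2d)$ vectors $v_j$ spanning $\mathbb R^d$ such that $\sum_j\|v_j\|_B\le4$ and $\mathbb E|\langle a,V\rangle|\le\sum_j|\langle a,v_j\rangle|$ for all $a$.*

*Proof.* Round $V$ to a finitely valued $V'\in B$ with $\|V-V'\|_B\le1/d$. By (2),

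$$\mathbb E|\langle a,V\rangle|\le\mathbb E|\langle a,V'\rangle|+\frac1d\sum_j|\langle a,f_j\rangle|.$$

The right side is positive for $a\neq0$. It has the form $\sum_l|\langle a,z_l\rangle|$ with $\sum_l\|z_l\|_B\le2$. Apply (3). $\square$

Let $Y=\sum_j\kappa_jv_j$, where the $\kappa_j$ are independent standard Cauchy variables. Take $m=100n$ independent copies $Y_l$ and independent standard normals $\xi_l$. Set

$$Z=\sum_{l=1}^m\xi_lY_l,\qquad\Gamma=\sum_{l=1}^mY_lY_l^\top.$$

Given the $Y_l$, the vector $Z$ is Gaussian with covariance $\Gamma$. Since $Y$ has a density, $\Gamma$ is almost surely positive definite on any fixed subspace of dimension at most $n$.

**Lemma 5.** *Fix a subspace $F$ of dimension at most $n$. With probability at least $1-e^{-18n}$, we have $\sum_j\lambda_F(v_j)\le2$.*

*Proof.* We combine maximum volume selection (de Hoog and Mattheij, 2007) with sample compression (Littlestone and Warmuth, 1986). Write $\bar u$ for the vector of inner products of $u$ with a fixed basis of $F$. For $S\subseteq[m]$ with $|S|\ge2n$, put

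$$\Gamma_S=\sum_{l\in S}\bar Y_l\bar Y_l^\top,\qquad E_S=\{u:\bar u^\top\Gamma_S^{-1}\bar u\le1\}.$$

Then $E_S\subseteq E_{[m]}=\{\lambda_F\le1\}$.

Choose $S$ of size $2n$ maximizing $\det\Gamma_S$, and let $l\notin S$. Passing to $S'=S\cup\{l\}$ multiplies the determinant by $1+\bar Y_l^\top\Gamma_S^{-1}\bar Y_l$. The $2n+1$ numbers $\bar Y_j^\top\Gamma_{S'}^{-1}\bar Y_j$, for $j\in S'$, sum to $\dim F\le n$. One of them is therefore below $\frac12$, and deleting that index multiplies the determinant by more than $\frac12$. Maximality of $S$ now forces $Y_l\in E_S$.

For a fixed $S$, the remaining $98n$ vectors are independent of $E_S$. The probability that some $E_S$ with $|S|=2n$ contains all remaining vectors, while having $Y$-measure below $\frac34$, is thus at most

$$\binom{100n}{2n}\Big(\frac34\Big)^{98n}\le(50e)^{2n}\Big(\frac34\Big)^{98n}\le e^{-18n}.$$

Outside this event, a fresh copy of $Y$ satisfies $P(\lambda_F(Y)>1)\le\frac14$.

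Lévy's inequality states that $P(\max_j\lambda(X_j)>1)\le2P(\lambda(\sum_jX_j)>1)$ for independent symmetric vectors $X_j$ and any seminorm $\lambda$ (Ledoux and Talagrand, 1991, Proposition 2.3). With $\alpha_j=\lambda_F(v_j)$, it gives

$$\prod_j\Big(1-\frac2\pi\arctan\alpha_j\Big)\ge\frac12.$$

Each $\alpha_j$ is therefore at most $1$, so $\frac2\pi\arctan\alpha_j\ge\alpha_j/2$. It follows that $\sum_j\alpha_j\le2\ln2<2$. $\square$

### 3.3 The lower bound

**Theorem 1.** *Let $P$ be a distribution on $\mathcal X$ for which $\tilde\Omega(g)\le\rho$ for every affine $g$. Let $n\ge1$ satisfy $\rho\, n\ln(2nd)\le c\theta$. Then there is a distribution on $\mathcal X^\theta$, with the same label frequencies and class means, on which every predictor of cost $n$ has accuracy at most $\pi_{\max}+0.06$.*

*Proof.* Put $U=\mu_y-\mu$. Apply Lemma 4 to $V=x-\mu$, and construct $Z$ independently of $y$. The hypothesis gives

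$$\mathbb E|\langle a,U\rangle|\le\rho\sum_j|\langle a,v_j\rangle|\qquad\text{for all }a.$$

Every Euclidean seminorm is a Gaussian average of functions $|\langle a,\cdot\rangle|$. Hence $\mathbb E_U\lambda_F(U)\le\rho\sum_j\lambda_F(v_j)$ for every $F$.

We first bound the size of the noise. Let $t=100mN$. With probability at least $0.99$, all $mN$ Cauchy variables have absolute value at most $t$. Moreover $\mathbb E[|\kappa|\mathbf 1_{|\kappa|\le t}]=\ln(1+t^2)/\pi\le\ln t$. The expectation of $\|Z\|_B$ restricted to this event is thus at most $4m\ln t$. Set

$$\sigma=\frac{\theta}{200\,m\ln t}.$$

Markov's inequality gives $P(\|\sigma Z\|_B\le\theta)\ge0.97$. Since $\ln t=O(\ln(2nd))$, a small enough $c$ ensures $\rho/\sigma\le10^{-4}$.

Now fix a predictor. By Lemma 5, except with probability $2^ne^{-18n}<0.01$ over the $Y_l$, all of its spans satisfy $\mathbb E_U\lambda_F(U)\le2\rho$. Condition on such $Y_l$. Apply Lemma 3, after an affine rescaling of the input, with $u=U/\sigma$ and $\tau=0.02$.

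The span $F(Z)$ is independent of $U$. Averaged over $y$, the total variation distance between the outputs on $\mu+\sigma Z$ and $\mu_y+\sigma Z$ is therefore at most

$$\frac\tau2+\frac{2\rho}{\sigma\tau}\le0.02.$$

The first output is independent of $y$. So the overall accuracy on $\mu_y+\sigma Z$ is at most $\pi_{\max}+0.03$.

Finally, condition on $\|\sigma Z\|_B\le\theta$. This changes any probability by at most $0.03$, and by symmetry it preserves the class means. Since $\mu_i\in\mathcal X_i$, the result is a distribution on $\mathcal X^\theta$. $\square$

The hard distribution does not depend on the predictor, so the theorem also covers randomized predictors. To obtain the first inequality in (1), take $P$ with $\pi_{\max}\le\frac12$ and $\sup_g\tilde\Omega(g)\le2\rho(\mathcal X)$. If $\rho(\mathcal X)=0$, the theorem gives $T(\mathcal X^\theta)=\infty$.

## 4 Boosting statement

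We turn to sufficiency, and assume that $\mathcal X^\theta$ has edge $\rho>0$. A regressor with large $\tilde\Omega$ may be informative on only a tiny fraction of the examples. We therefore place a long list of regressors at each node. Section 5 shows how to evaluate the list with few splits.

Let $M$ be the least power of two with $M\ge16d/(\rho\theta)$. A *list* consists of affine functions $g_1,\dots,g_M$ bounded by $1$ in absolute value on $K$. Draw independent uniform $t_j\in(0,1)$, and say that index $j$ *fires* on $x$ if $|g_j(x)|>t_j$. Let $J$ be the first index that fires. The example goes to the child $(J,\operatorname{sign}g_J(x))$. If nothing fires, then $J=\infty$ and the example goes to a separate child $\infty$.

Given the distribution at a node, we choose its list in order. Let $P_j$ be that distribution conditioned on $J\ge j$, and let $i^*$ be the most frequent label under $P_j$. If nothing remains, or if $i^*$ has mass at least $\frac{11}{12}$, set all remaining functions to zero. Otherwise write

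$$P_j=\beta P_j'+(1-\beta)P_j(\cdot\mid i^*),\qquad\beta=\min\{1,2(1-P_j(i^*))\}\ge\tfrac16.\tag{4}$$

The distribution $P_j'$ has the same class conditionals as $P_j$, and no label of mass above $\frac12$. Take $g_j$ from Lemma 2 applied to $P'_j$.

In each *round* we split every current leaf by its list. Each leaf predicts its most frequent label.

**Lemma 6.** *After $R=\lceil24\ln k/\rho^2\rceil$ rounds, the error is at most $\frac16$.*

*Proof.* Consider one node. Until its list stops, each index fires with conditional probability at least $\rho\theta/(6d)$. So the child $\infty$ either has relative mass at most $e^{-16/6}<\frac1{12}$, or has error rate at most $\frac1{12}$. In both cases it contributes error at most $\frac1{12}$ times the mass of the node.

Conditioned on $J=j$, the distribution $Q_j$ is proportional to $|g_j|P_j$. By (4), it is a mixture of $Q_j'\propto|g_j|P_j'$, with some weight $\beta'$, and a distribution with the single label $i^*$. Its majority error $\operatorname{err}(Q_j)$ is therefore at most $\beta'$.

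The class conditionals agree across this mixture, and mutual information is concave in the label distribution. Lemma 1 gives

$$I_{Q_j}(y;\operatorname{sign}g_j)\ge\beta'\,I_{Q_j'}(y;\operatorname{sign}g_j)\ge\frac{\rho^2}2\operatorname{err}(Q_j).$$

Let $G_s$ be the average label entropy of the leaves after $s$ rounds, and let $\epsilon_s$ be the error. By the chain rule, the entropy removed at a node is at least the information in the sign given $J$. Splitting by the sign cannot increase the error. Summing over nodes, we obtain

$$G_{s-1}-G_s\ge\frac{\rho^2}2\Big(\epsilon_s-\frac1{12}\Big).$$

The errors are nonincreasing and $G_0\le\ln k$. Hence $\epsilon_R\le\frac1{12}+\frac{2\ln k}{\rho^2R}\le\frac16$. $\square$

Together with the search procedure of the next section, this yields the following theorem.

**Theorem 2.** *Suppose $\mathcal X^\theta$ has edge $\rho>0$. For every distribution on $\mathcal X$ and every $\epsilon\in(0,\frac13]$, there is a tree of linear splits with error at most $\epsilon$ and depth at most*

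$$C\,\frac{\ln k}{\rho^2}\,\ln^3\!\Big(\frac{2kd}{\rho\theta}\Big)\ln\frac1\epsilon.$$

## 5 Algorithm

It remains to find the first index that fires without reading the whole list. Division by independent uniform variables is borrowed from precision sampling (Andoni et al., 2011). We use it inside a left-to-right search of dyadic intervals.

**Algorithm 1** Routing an example (list $g_1,\dots,g_M$, repetitions $r$)

```
draw t_1, ..., t_M uniformly from (0,1)
push the interval {1, ..., M} on a stack
while the stack is not empty do
    pop an interval S
    repeat r times
        draw independent random signs s_j for j in S
        test whether | sum over j in S of s_j g_j(x)/t_j | > 1
    if some test was positive
        if S = {j}: return (j, sign g_j(x))
        else: push the right half of S, then the left half
return infinity
```

Once the random choices are fixed, each sum is a single affine function that can be precomputed. Each test therefore costs two linear splits. Let $L=1+\log_2M$. The *ideal run* is the same procedure, except that intervals containing $J$ are always declared positive.

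**Lemma 7.** *For every $x\in K$, the ideal run returns the correct child and uses $O(r^2L)$ splits in expectation. Algorithm 1 agrees with it with probability at least $1-L2^{-r}$.*

*Proof.* Tests on singletons are exact and the search moves from left to right, so the ideal run is correct.

Suppose $J\in S$. Flipping $s_J$ changes the sum by more than $2$, so each test is positive with probability at least $\frac12$. At most $L$ intervals contain $J$, which proves the agreement bound.

To count splits, put $z_j=|g_j(x)|$, and note that $\mathbb E[(z_j/t_j)^2\mathbf 1_{t_j\ge z_j}]=z_j(1-z_j)$. Apply Chebyshev's inequality over the signs. The probability that nothing in $S$ fires and a given test on $S$ is positive is at most

$$\sum_{j\in S}z_j\prod_{l\in S\setminus\{j\}}(1-z_l)\le P(\text{some index in }S\text{ fires}).$$

Multiply by the probability of the independent event that nothing before $S$ fires. We find that $S$ lies entirely before $J$ and is declared positive with probability at most $rP(J\in S)$. These bounds sum to at most $r$ on each level.

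Including the intervals that contain $J$, the expected number of positive intervals is at most $(r+1)L$. Each adds at most two intervals to the stack, and testing an interval takes $2r$ splits. $\square$

*Proof of Theorem 2.* Route examples through the $R$ rounds of Lemma 6 using Algorithm 1, with $r=\lceil\log_2(12RL)\rceil$. The run differs from the ideal one with probability at most $\frac1{12}$.

The ideal run uses $O(Rr^2L)$ splits in expectation. Stop after twelve times this bound, and output an arbitrary label if the run is unfinished. The total error is at most $\frac16+\frac1{12}+\frac1{12}=\frac13$. Some fixed value of the random choices does at least as well. This gives a deterministic tree of depth $O(Rr^2L)$, which proves the second inequality in (1).

The construction works for every distribution on $\mathcal X$. Given hypotheses of error at most $\frac13$ on its successive reweightings, AdaBoost.M1 produces a weighted vote of $t$ hypotheses with error at most $e^{-t/18}$ (Freund and Schapire, 1997). Evaluating $t=\lceil18\ln(1/\epsilon)\rceil$ such trees in succession is again a tree, of the stated depth. $\square$

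For constant $\rho$, $\theta$ and $\epsilon$, the proof gives depth $O(\ln k\cdot\ln(2d)\cdot(\ln\ln(8kd))^2)$.

## 6 Examples

We now show that both exponents in (1) are optimal, and that $\tilde\Omega$ cannot be replaced by $\Omega$. The following lemma bounds the edge from below.

**Lemma 8.** *Let $\phi(v)=\int|\langle a,v\rangle|\,d\nu(a)$ for a measure $\nu$. Suppose that $\phi\le D$ on $B$, and that $\phi(x-x')\ge\gamma$ for points in different classes. Then $\rho(\mathcal X)\ge\gamma/(4D)$.*

*Proof.* If $\pi_{\max}\le\frac12$, two independent labels $y,y'$ differ with probability at least $\frac12$. So $\mathbb E\phi(\mu_y-\mu)\ge\frac12\mathbb E\phi(\mu_y-\mu_{y'})\ge\gamma/4$, while $\mathbb E\phi(x-\mu)\le D$. These two quantities are the $\nu$-integrals of the numerator and the denominator of $\tilde\Omega$. $\square$

Both the $\ell_1$ norm and the Euclidean norm have this form.

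### 6.1 Sharpness

In the three examples below, $\theta=\frac1{50}$ and $d=k$.

**Cubes.** Let $\mathcal X_i=e_i+[-\frac14,\frac14]^k$. Lemma 8 with the Euclidean norm gives $\rho(\mathcal X^\theta)\ge c/\sqrt k$.

Take $y$ uniform and $x=e_y+Z$, where $Z\sim N(0,\sigma^2I)$ and $\sigma^{-2}=32\ln(200k)$. Then $x\in\mathcal X_y$ with probability at least $0.99$. Every $F$ of dimension at most $n$ satisfies $\mathbb E\lambda_F(e_y)^2\le n/(k\sigma^2)$. Lemma 3, followed by conditioning on $x\in\mathcal X_y$, gives $T(\mathcal X)\ge ck/\ln k$.

**Blocks.** Let $H_1,\dots,H_s$ be the rows of a Hadamard matrix, and let $k=s^2$. Inputs have $s$ blocks of length $s$. The center $u_{b,i}$ equals $H_i/s$ in block $b$ and zero elsewhere. Its class consists of all points within $\ell_1$ distance $\frac14$ of it in every block.

On $\mathcal X^\theta$, each block lies within $\ell_1$ distance $0.3$ of one of $0,H_1/s,\dots,H_s/s$. These points are at mutual distance $1$. By Lemma 8 and Theorem 2, one block can be decoded with error $1/(3s)$ in depth $O(\ln^5s)$. Thus $T(\mathcal X^\theta)=O(s\ln^5s)$.

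To bound the edge, take $y$ uniform and $x=u_y+V/4$. Independently in each block $b$, the vector $V$ has one random sign at a uniform position $j_b$, and zeros elsewhere. For a vector $a$ with blocks $a_b$, let $A=\sum_b\|a_b\|_2$. Orthogonality of the rows gives $\mathbb E|\langle a,u_y\rangle|\le A/s^2$.

Put $p_b=a_{b,j_b}$ and $q_b=p_b/\|a_b\|_2$, with $q_b=0$ if $a_b=0$. Given any one $j_b$, Markov's inequality shows that $\|q\|_2^2\le3$ with probability at least $\frac12$. Also $p_bq_b\ge0$ and $\mathbb Ep_bq_b=\|a_b\|_2/s$. By the inequalities of Khintchine and Cauchy–Schwarz,

$$\mathbb E|\langle a,V\rangle|\ge\frac{\mathbb E\|p\|_2}{\sqrt2}\ge\frac{\mathbb E[\langle p,q\rangle\mathbf 1_{\|q\|_2^2\le3}]}{\sqrt6}\ge\frac A{5s}.$$

The numerator of $\tilde\Omega$ is at most $2A/s^2$ and its denominator is at least $A/(20s)$. Hence $\rho(\mathcal X)\le40/s$.

**Projective plane.** Labels are the points of a projective plane of order $q$, and coordinates are its lines. Class $y$ is the convex hull of the vectors $(e_l+e_{l'})/2$, where $l\ne l'$ pass through $y$. Different classes are at $\ell_1$ distance at least $1$. So the edge of $\mathcal X^\theta$ is at least a constant, and $T(\mathcal X)=O(\ln^4k)$.

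Choose $y,l,l'$ uniformly. A linear split has the form $a_l+a_{l'}>t$. Order the lines by $a_l$. Let $\Delta_y$ be the largest difference, over final segments of this order, between the uniform measure on the lines through $y$ and the uniform measure on all lines.

For a fixed set $A$ of lines, the number passing through $y$ has mean $|A|(q+1)/k$. Its second factorial moment is $|A|(|A|-1)/k$, which is at most the squared mean. Its variance is therefore at most $q+1$. Using $r=\lceil q^{1/3}\rceil$ evenly spaced segments gives $\mathbb E\Delta_y\le\sqrt{r/(q+1)}+2/r$.

Replace the law of $l$, and then that of $l'$, by the uniform law on all lines. This shows that $P(a_l+a_{l'}>t\mid y)$ is within $2\Delta_y+1/(q+1)$ of a number independent of $y$. Every linear split therefore has $\Omega=O(q^{-1/3})=O(k^{-1/6})$.

| Problem | Edge | Depth | Conclusion |
|---|---|---|---|
| Cubes | $\gtrsim k^{-1/2}$ | $\gtrsim k/\ln k$ | $1/\rho^2$ is attained |
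| Blocks | $\lesssim k^{-1/2}$ | $\lesssim\sqrt k\ln^5k$ | $1/\rho$ is attained |
| Projective plane | $\gtrsim1$ | $\lesssim\ln^4k$ | Large $\Omega$ is not necessary |

Table 1: Edge and depth in the three examples.

### 6.2 One-against-all classifiers

Fix a norm on $\mathbb R^d$, and let $D$ be the least distortion of a linear embedding of this norm into $L_1$. Consider inputs in the unit ball and scores $\langle w_i,x\rangle+b_i$ with $\|w_i\|_*\le1$. A distribution has *margin* $\gamma\in(0,1]$ if the correct score always exceeds every other score by at least $\gamma$.

**Corollary 1.** *Every distribution with margin $\gamma$ admits a tree of error at most $\frac13$ and depth $O((D/\gamma)^2\ln^4(2kd/\gamma))$. If $D\ge32$, there is a distribution with $O(d\ln d)$ labels and margin $c/\ln d$ on which error $\frac13$ requires cost at least $cD/\ln^3d$.*

*Proof.* John's theorem gives $D\le\sqrt d$. For the first claim, take as classes the sets of points with margin $\gamma$. They are at mutual distance at least $\gamma$, and at least $\gamma/2$ after thickening by $\theta=\gamma/8$. Lemma 8 gives edge at least $\gamma/(20D)$, and Theorem 2 applies.

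For the second claim we use Lindenstrauss and Pełczyński (1968, Theorem 7.3). It states that $D$ is the least constant such that, for finite families,

$$\sum_i|\langle a,u_i\rangle|\le\sum_j|\langle a,v_j\rangle|\ \text{ for all }a\quad\Longrightarrow\quad\sum_i\|u_i\|\le D\sum_j\|v_j\|.$$

Take families that attain ratio at least $D/2$, sparsify the $u_i$ by (3), and normalize. We obtain independent random unit vectors $U,V$ with $\mathbb E|\langle a,U\rangle|\le(4/D)\,\mathbb E|\langle a,V\rangle|$ for all $a$. Here $V$ is symmetric and $U$ takes $k=O(d\ln d)$ values. Let $w_i$ be a norming functional of the $i$th value.

We create a margin by exponential shifts, as in Miller et al. (2013). Draw independent exponential $b_i$ of rate $6\ln k$, and put $s=1/(24\ln k)$. By memorylessness, at any fixed point the best score wins by $s$ with probability at least $e^{-1/4}\ge\frac34$. Also $\max_ib_i\le\frac12$ with probability at least $\frac34$. Hence some $b\in[0,\frac12]^k$ gives margin $s$ on at least half of the mass of $U$.

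Condition $U$ on this set, which replaces $4/D$ by $8/D$, and let $y$ be the winning label. Since $\langle w_y,U\rangle\ge\frac12$, we have $\pi_i\le2\mathbb E|\langle w_i,U\rangle|\le16/D\le\frac12$. The input $x=U+sV/4$ has margin $s/2$, and every affine function has $\tilde\Omega\le64/(sD)$.

Apply Theorem 1 to the convex hulls of these classes, with $\theta=s/32$. The resulting inputs have norm at most $2$ and margin at least $s/4$, and they require cost at least $cs^2D/\ln d$. Halving the inputs and biases completes the proof. $\square$

Thus, when $1/\gamma$ is polylogarithmic, all large margin classifiers over a norm admit trees of depth polylogarithmic in $kd$ exactly when $D$ is polylogarithmic in $d$. This holds for $\ell_p$ with $1\le p\le2$, where $D=1$. It fails for every fixed $p>2$, where $D$ has order $d^{1/2-1/p}$. In particular, it fails for bounded features with $\ell_1$-bounded weights, however the splits are learned.
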